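\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Var}{Var}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}

\title{The Conditional Hessian Rank Test Under Hard Selection:\\
A Short Proof by Rescaling the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncation biases a distribution but leaves the Hessian of its log-density
unchanged. Qiu, Montagna, Huang and Locatello use this to identify the sinks of
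an additive noise model: generically, the conditional covariance of a Hessian
row has smaller rank at a sink than at a non-sink. We give a short proof that
treats linear and nonlinear mechanisms together. The entries of the row are
triangular in the noise scales, and a Taylor expansion in one scale at a time
shows that they are linearly independent. The word ``generically'' has to cover
the parameters of the model. If it covers only the conditioning value, the
statement is false, already for two variables. We prove it for almost all
locations and scales of the noise, for any analytic noise shapes and any
truncation region.
\end{abstract}

\section{Introduction}
Causal discovery usually assumes that the sample represents the population.
Under hard selection this fails, because only the points in an unknown region
are recorded. Constraint-based methods can allow for selection, but return an
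equivalence class \citep{spirtes}. Functional models can orient an edge when
selection depends on the effect alone \citep{zhang16}.

\citet{qiu} propose a sink test for additive noise models (ANMs) that needs no
knowledge of the region. Their main result (Propositions~6 and~9 there) gives
the ranks in Table~\ref{tab}. They argue the linear and nonlinear cases
separately. Both arguments need certain functions of the noise to be linearly
independent, and neither proves it. In the linear case a covariance matrix is
taken to have full rank. In the nonlinear case the failures are placed in the
zero set of an analytic function, which is not shown to be nonzero.

In this paper we obtain that independence from one elementary lemma. We must
first fix the meaning of the statement. It is made for ``generic'' conditioning
values, and a footnote also excludes degenerate models, by analogy with
faithfulness. \emph{Without that exclusion the statement is false}
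(Section~\ref{sec:fail}). We give the exclusion the meaning it has for
faithfulness: a Lebesgue-null set of parameters.

\paragraph{Contribution.}
We prove all rows of Table~\ref{tab} (Proposition~\ref{prop:main}, proved in
Appendix~\ref{app:main}). The lower bound uses only linear algebra, a Taylor
expansion and Fubini's theorem. It does not distinguish linear from nonlinear
mechanisms, compute curvature terms, or use the restricted-ANM condition. We
make two regularity assumptions explicit and show that neither can be dropped.
As a complement, we show that for analytic restricted ANMs the uncentered
version of the test has no exceptional parameters
(Proposition~\ref{prop:unc}).

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\toprule
Model & Rank at a sink & Rank at a non-sink & Noise locations and scales\\
\midrule
Linear, Gaussian & $0$ & $0$ & all\\
Nonlinear, Gaussian & $0$ & $\ge 1$ & all\\
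Linear, non-Gaussian & $1$ & $\ge 2$ & almost all\\
Nonlinear, non-Gaussian & $1$ & $\ge 2$ & almost all\\
\bottomrule
\end{tabular}
\caption{The ranks stated by \citet{qiu}, and the parameters for which we prove
them. Neither ``almost all'' can be replaced by ``all''.}\label{tab}
\end{table}

\section{Preliminaries and Problem Setup}
\paragraph{Model.}
Number the nodes of a DAG in topological order, and let
\[
X_j=f_j(X_{\PA_j})+N_j,\qquad j=1,\dots,d,
\]
with $C^2$ mechanisms $f_j$ and independent noises that have positive densities
on $\R$. We write the log-density of $N_j$ as
\[
\ell_j(u)=\nu_j(\mu_j+\tau_j u)+\log\tau_j .
\]
Here $\nu_j$ is a fixed log-density, the \emph{shape} of the noise, while
$\mu_j\in\R$ and $\tau_j>0$ set its location and scale. With
$n_j(x)=x_j-f_j(x_{\PA_j})$, the joint density satisfies
$\log p=\sum_j\ell_j(n_j)$.

\paragraph{Hard Selection.}
Fix a Borel set $\cB\subseteq\R^d$ of positive volume. We observe $X$ only when
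$X\in\cB$. In the interior of $\cB$ the selected log-density is $\log p$ plus a
constant, so the two have the same Hessian.

\begin{definition}[Conditional Hessian matrix, \citealp{qiu}]
Let $H_{ij}=\partial_i\partial_j\log p$ and $H_i=(H_{i1},\dots,H_{id})^\top$.
With $\NB_i$ the neighbors of $i$, put
\[
M_i(z)=\Var\bigl(H_i(X)\mid X_{\NB_i}=z,\ X\in\cB\bigr).
\]
\end{definition}

We use only that $\NB_i$ contains $\PA_i$ and omits $i$. It may therefore be
the set of parents and children, or the Markov blanket. The case $\cB=\R^d$
means no selection.

Let $A_z=\{x:x_{\NB_i}=z\}$. Throughout, $z$ ranges over the values for which
$\cB\cap A_z$ has positive volume in $A_z$. Let $F_z$ be the support of
Lebesgue measure on $\cB\cap A_z$. Since $p>0$, this is also the support of the
conditional law above, whatever the parameters are.

\paragraph{Regularity.} We assume the following.
\begin{enumerate}[label=(A\arabic*),nosep]
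\item Each shape $\nu_j$ is real analytic on $\R$.
\item Each edge $i\to k$ is \emph{visible}: for almost every $z$, the function
$\partial_i f_k$ is not identically zero on $F_z$.
\end{enumerate}
In the Gaussian case we call the edge \emph{nonlinear} if $\partial_i f_k$ is
not constant on $F_z$ for almost every $z$.

\citet{qiu} invoke analyticity inside their proof, and Example~\ref{ex:smooth}
shows that $C^\infty$ is not enough. A condition like (A2) is also needed: if
no mechanism varies with $x_i$ near $\cB$, then on $\cB$ the row $H_i$ is that
of a sink. A nonzero analytic function vanishes only on a null set. So if $f_k$
is analytic, then for every $\cB$ the edge is visible as soon as
$\partial_if_k\not\equiv0$, and nonlinear as soon as
$\partial_i^2f_k\not\equiv0$.

\section{What the Rank Measures}
\subsection{Rank as a Dimension}
The number $v^\top M_i(z)v$ is the conditional variance of the continuous
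function $v^\top H_i$. It is zero exactly when that function is constant on
$F_z$. Hence
\begin{equation}\label{eq:rank}
\boxed{\ \rank M_i(z)=\dim\Span\{1,H_{i1},\dots,H_{id}\}-1,\ }
\end{equation}
where the span is taken among functions on $F_z$. Selection therefore affects
the rank only through the set $F_z$. If second moments are infinite, we take
\eqref{eq:rank} as the definition of the rank.

\subsection{When the Rank Test Fails}\label{sec:fail}
The next two models are analytic and involve no selection. In both, $N_2$ is
standard Gumbel, $\ell_2(u)=-u-e^{-u}$. Both are restricted ANMs
(Definition~\ref{def:res}), because $H_{11}/H_{12}$ varies with $x_1$.

\begin{example}[Nonlinear failure]\label{ex:nl}
Let $X_1$ be standard Cauchy and $X_2=\log(1+X_1^2)+N_2$. Then
\[
\log p=\mathrm{const}-x_2-(1+x_1^2)e^{-x_2},\qquad
H_1=2e^{-x_2}\,(-1,\ x_1)^\top .
\]
Given $x_2$, only the second entry varies. So the non-sink $X_1$ has rank $1$
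for every $z$.
\end{example}

\begin{example}[Linear failure]\label{ex:lin}
Let $\ell_1(u)=\mathrm{const}-u^2/2-e^{-u}$ and $X_2=-X_1+N_2$. Then
\[
H_1=(-1,\ 0)^\top-e^{-x_1}\,(1+e^{-x_2},\ e^{-x_2})^\top ,
\]
and again $X_1$ has rank $1$ for every $z$.
\end{example}

Varying $z$ alone thus cannot prove the test. We also vary the scale of the
noise.

\section{The Rank Test by Rescaling}
\subsection{Intuition and Key Lemma}
\paragraph{The Hessian Row Is Triangular.}
The function $n_k$ does not involve $x_j$ when $k<j$, and $\partial_jn_j=1$.
Therefore
\begin{equation}\label{eq:tri}
H_{ij}=\tau_j^2\,\nu_j''(\mu_j+\tau_jn_j)\,\partial_in_j+R_{ij},
\qquad R_{ij}=\partial_i\partial_j\sum_{k>j}\ell_k(n_k).
\end{equation}
The scale $\tau_j$ occurs neither in $R_{ij}$ nor in any later entry of the
row. When $j$ is $i$ or a child of $i$, changing $\tau_j$ moves $H_{ij}$ while
the later entries stay fixed. The lemma shows that $H_{ij}$ then leaves their
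span, whatever $R_{ij}$ is.

\begin{lemma}[Rescaling]\label{lem}
Let $n,w,R$ be real functions on a set $F$, and suppose that $n$ takes
infinitely many values on $\{w\ne0\}$. Let $V$ be a finite-dimensional space of
functions on $F$. Let $\phi$ be real analytic on $\R$, with more than $\dim V$
nonzero Taylor coefficients at $0$. Then
\[
\tau^2\phi(\tau n)\,w+R\notin V\qquad\text{for all but countably many }\tau .
\]
\end{lemma}

\subsection{Main Results: Linear and Nonlinear ANMs Together}
Let $D=\min_j\deg\nu_j$, where a non-polynomial has degree $\infty$. For
Gumbel, logistic or Student noise, $D=\infty$. A polynomial log-density has
positive even degree, and degree $2$ means Gaussian. So $D\ge4$ whenever all
noises are non-Gaussian.

\begin{proposition}[Conditional Rank Test]\label{prop:main}
Assume \textup{(A1)} and \textup{(A2)}. The following hold for almost every
$z$: part \textup{(c)} for almost every $(\mu,\tau)$, and the other parts for
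every $(\mu,\tau)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textbf{Sink.} If $i$ is a sink, then $\rank M_i(z)$ is $0$ when $N_i$ is
Gaussian and $1$ otherwise.
\item \textbf{Non-sink, Gaussian.} If $i$ is not a sink, the noises are
Gaussian and the edges are nonlinear, then $\rank M_i(z)\ge1$.
\item \textbf{Non-sink, non-Gaussian.} If $i$ is not a sink and the noises are
non-Gaussian, then
\[
\rank M_i(z)\ \ge\ \min\{1+|\CH_i|,\ D-2\}\ \ge\ 2 .
\]
\item \textbf{Linear upper bound.} If the mechanisms are linear, then
$\rank M_i(z)\le1+|\CH_i|$. If the noises are also Gaussian, the rank is $0$.
\end{enumerate}
Thus the sinks are exactly the nodes of rank $0$ in the setting of
\textup{(b)}, and exactly the nodes of rank $1$ in the setting of \textup{(c)}.
\end{proposition}

\noindent\textbf{Proof Sketch.}
Parts (a), (b) and (d) are read off from \eqref{eq:rank}. For (c), add the
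entries of $H_i$ to the span from last to first. By \eqref{eq:tri} and
Lemma~\ref{lem}, the node $i$ and each of its children contribute one
dimension, until the dimension reaches $D-1$. Appendix~\ref{app:main} gives the
complete proof.

\begin{remark}[Exact count]
For linear non-Gaussian models, Proposition~5 of \citet{qiu} states that the
generic rank is $1+|\CH_i|$. This follows from (a), (c) and (d) when
$D\ge|\CH_i|+3$, and so for all non-polynomial shapes. For smaller $D$ it can
fail at every parameter value (Example~\ref{ex:quartic}).
\end{remark}

\paragraph{Discussion of the Uncentered Test.}
In Examples~\ref{ex:nl} and~\ref{ex:lin}, a dimension is lost by subtracting
the conditional mean. For analytic restricted ANMs this is the only possible
failure. We prove this in Appendix~\ref{app:extra}; it is not needed for
Proposition~\ref{prop:main}.

\begin{proposition}[Uncentered Rank Test]\label{prop:unc}
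Consider any restricted ANM with analytic mechanisms and noise log-densities.
For almost every $z$, the matrix
$\mathbb E[H_iH_i^\top\mid X_{\NB_i}=z,\ X\in\cB]$ has rank $1$ if $i$ is a
sink, and rank at least $2$ otherwise.
\end{proposition}

Centering lowers the rank by at most one. So for analytic restricted ANMs,
part (b) holds even if some edges are linear.

\section{Conclusion}
The conditional rank counts independent functions in a Hessian row. That row is
triangular in the noise scales, so the count can be made one entry at a time,
in the same way for all mechanisms and truncation regions.

\paragraph{Limitations and Future Work.}
Our results concern the population matrix and say nothing about estimating its
rank. In linear models the exceptional parameters are pinned down by
Proposition~\ref{prop:lin}. In nonlinear models we show that they form a null
set, but we do not classify them.

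\appendix
\section{Examples and Definitions}
\subsection{Definitions}
\begin{definition}[Restricted ANM, \citealp{peters}]\label{def:res}
Take an edge $i\to k$ and a set $T$ of non-descendants of $k$ that contains
$\PA_k\setminus\{i\}$ and omits $i$ and $k$. Put
$\pi=\log p(x_i,x_k\mid x_T)$. The model is \emph{restricted} if, for every
such choice,
\[
\partial_i\Bigl(\frac{\partial_i^2\pi}{\partial_i\partial_k\pi}\Bigr)\ne0
\quad\text{at some point where }\partial_i\partial_k\pi\ne0 .
\]
\end{definition}
The condition is usually stated through the differential equation of
\citet{hoyer}, which is obtained by setting this derivative to zero and
expanding it.

\subsection{Two Further Examples}
In both examples $\cB=\R^d$.

\begin{example}[Smooth noise is not enough]\label{ex:smooth}
Let $X_2=\tanh X_1+N_2$, where $\nu_2$ is $C^\infty$ and is affine on
$[1,\infty)$. Fix any locations and scales. For all large $x_2$, the entry
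$H_{12}=-\ell_2''(x_2-\tanh x_1)\tanh'(x_1)$ vanishes for every $x_1$. So $X_1$
has rank at most $1$ with positive probability.
\end{example}

\begin{example}[The degree matters for the exact count]\label{ex:quartic}
Take a linear model $X_2\leftarrow X_1\to X_3$ with
$\nu_j(u)=\mathrm{const}-u^4$. Given $(x_2,x_3)$, each entry of $H_1$ is a
polynomial of degree at most $2$ in $x_1$. So the rank is at most
$2<1+|\CH_1|$, for all weights, locations and scales.
\end{example}

\section{Proofs}
\subsection{Proof of the Conditional Rank Test}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem}]
Let $c_0,c_1,\dots$ be the Taylor coefficients of $\phi$ at $0$. The functions
$w,nw,n^2w,\dots$ are linearly independent, because a nonzero polynomial has
finitely many roots. So $n^mw\notin V$ for some $m$ with $c_m\ne0$.

Point evaluations span the dual of any finite-dimensional space of functions.
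Hence some finite combination $\lambda$ of them vanishes on $V$ and has
$\lambda(n^mw)=1$. The function
\[
\tau\longmapsto\lambda\bigl(\tau^2\phi(\tau n)\,w+R\bigr)
\]
is analytic on $\R$, and its coefficient of $\tau^{m+2}$ at $0$ is $c_m\ne0$.
It therefore has only countably many zeros.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $J=\{i\}\cup\CH_i$. For almost every $z$ and each $j\in J$,
\begin{equation}\label{eq:many}
n_j\text{ takes uncountably many values on }F_z\cap\{\partial_in_j\ne0\}.
\end{equation}
Indeed, this set is nonempty, by (A2) or by $\partial_in_i=1$. It is relatively
open in the support $F_z$, so it has positive volume in $A_z$. Within it, each
level set of $n_j$ is null, since it meets every line in direction $x_i$ in
isolated points.

\medskip\noindent\textbf{Part (a).}
At a sink, $H_i=\ell_i''(n_i)\nabla n_i$. The vector $\nabla n_i$ is nonzero,
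and it is constant on $F_z$ because the parents are fixed. By \eqref{eq:rank},
the rank is $0$ if $\ell_i''(n_i)$ is constant on $F_z$, and $1$ if not. For
Gaussian noise $\ell_i''$ is constant. Otherwise $\ell_i''$ is analytic and
nonconstant, so its level sets are countable, and \eqref{eq:many} gives rank
$1$.

\medskip\noindent\textbf{Part (b).}
Let $k$ be the last child of $i$. Then $R_{ik}=0$ in \eqref{eq:tri}, so
$H_{ik}=\partial_if_k/\Var(N_k)$. This is not constant on $F_z$.

\medskip\noindent\textbf{Part (c).}
The function $\phi_j=\nu_j''(\mu_j+\cdot)$ has at least $D-1$ nonzero Taylor
coefficients at $0$. This holds for every $\mu_j$ if $\nu_j$ is not a
polynomial, and for all but finitely many $\mu_j$ if it is. Fix such a $\mu$,
and a $z$ that satisfies \eqref{eq:many}. Among functions on $F_z$, let
\[
V_j=\Span\{1,H_{i,j+1},\dots,H_{id}\},\qquad
\Span\{1\}=V_d\subseteq\dots\subseteq V_0 .
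\]
Take $j\in J$ and fix all scales except $\tau_j$. By \eqref{eq:tri}, neither
$V_j$ nor $R_{ij}$ depends on $\tau_j$. Apply Lemma~\ref{lem} with $n=n_j$,
$w=\partial_in_j$, $R=R_{ij}$, $V=V_j$ and $\phi=\phi_j$. It shows that, for
all but countably many $\tau_j$,
\begin{equation}\label{eq:step}
\dim V_j\ge D-1\qquad\text{or}\qquad\dim V_{j-1}=\dim V_j+1 .
\end{equation}
By Fubini's theorem,\footnote{The dimensions are measurable in $(z,\mu,\tau)$:
with $h=(1,H_{i,j+1},\dots,H_{id})^\top$, the number $\dim V_j$ is the rank of
the Gram matrix $\int_{\cB\cap A_z}hh^\top|h|^{-2}e^{-|x|^2}\,dx$.}
for almost every $(\mu,\tau)$ and almost every $z$, \eqref{eq:step} holds for
all $j\in J$. Then either the chain reaches dimension $D-1$, or it grows at
every $j\in J$. So $\dim V_0\ge\min\{D-1,\,1+|J|\}$, and \eqref{eq:rank} gives
the claim.

\medskip\noindent\textbf{Part (d).}
For linear mechanisms,
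\begin{equation}\label{eq:lin}
H_i=\sum_{j\in J}\ell_j''(n_j)\,(\partial_in_j)\nabla n_j ,
\end{equation}
and the $|J|$ vectors $(\partial_in_j)\nabla n_j$ are constant. For Gaussian
noise their coefficients are constant as well.
\end{proof}

\begin{remark}[Other noise families]
For non-polynomial shapes the proof works at every fixed $\mu$, so only the
scales need to be generic. The proof also gives a version without (A1). Given
any $C^2$ log-densities $\kappa_j$ and any $\epsilon>0$, put
$\ell_j(u)=\kappa_j(u)+\epsilon\cos(\tau_ju)+\mathrm{const}$. Move
$\kappa_j''(n_j)\partial_in_j$ into $R_{ij}$, and run part (c) with
$\phi_j=-\epsilon\cos$ and $D=\infty$. For almost every $\tau$ and $z$, each
node has rank at least $1+|\CH_i|$. A sink still has rank at most $1$.
\end{remark}

\subsection{Proofs for Fixed Parameters}\label{app:extra}
Here all functions are analytic. A linear relation on $F_z$ then extends to
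$A_z$, because $F_z$ has positive volume.

\begin{proof}[Proof of Proposition~\ref{prop:unc}]
As in \eqref{eq:rank}, and with the same convention about moments, the rank is
$\dim\Span\{H_{i1},\dots,H_{id}\}$ on $F_z$. At a sink,
$H_i=\ell_i''(n_i)\nabla n_i$ with $\nabla n_i$ constant on $A_z$. Also
$\ell_i''\not\equiv0$, since $e^{\ell_i}$ is integrable. So the rank is $1$.

Otherwise let $k$ be the last child of $i$, and take
$T=\{1,\dots,k-1\}\setminus\{i\}$ in Definition~\ref{def:res}. Then
$\pi=\sum_{j\le k}\ell_j(n_j)-\log p(x_T)$. No $n_j$ with $j>k$ involves $x_i$,
so $\partial_i\pi=\partial_i\log p$. The definition now says that the analytic
function
\[
W=H_{ik}\,\partial_iH_{ii}-H_{ii}\,\partial_iH_{ik}
\]
is not identically zero. If $H_{ii}$ and $H_{ik}$ are linearly dependent on
$F_z$, then $W$ vanishes on $A_z$. This can happen only for a null set of $z$.
\end{proof}

\begin{proposition}[Exceptions in Linear ANMs]\label{prop:lin}
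In a linear non-Gaussian ANM satisfying \textup{(A1)}, let $i\to k$ have weight
$a\ne0$. Then $\rank M_i(z)\ge2$ for almost every $z$, unless
$\ell_k'''(u)\propto e^{bu}$ and $\ell_i'''(u)\propto e^{-abu}$ for some
$b\ne0$.
\end{proposition}

\begin{proof}
Suppose the rank is at most $1$ on a set of $z$ of positive measure. The
vectors in \eqref{eq:lin} are linearly independent, by triangularity. So for
these $z$ the functions $1$, $\ell_i''(n_i)$ and $\ell_k''(n_k)$ are linearly
dependent on $A_z$. Differentiating the relation once and twice in $x_i$, and
eliminating its coefficients, gives
\[
\ell_i''''(n_i)\,\ell_k'''(n_k)+a\,\ell_i'''(n_i)\,\ell_k''''(n_k)=0 .
\]
This holds on a set of positive volume, hence everywhere. The pair $(n_i,n_k)$
ranges over $\R^2$, and neither third derivative vanishes identically.
Separating variables gives the stated exponentials. Finally $b\ne0$, because a
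cubic is not a log-density.
\end{proof}

\section{Related Works}
\paragraph{Sink Identification from the Score.}
The matrix $M_i(z)$, the ranks in Table~\ref{tab} and the use of the Hessian
under truncation are due to \citet{qiu}. Our parts (a) and (d) follow their
computations. Part (b) adapts the last-child argument behind the variance test
of \citet{rolland}. \citet{nogam,roof} handle non-Gaussian noise, without
selection, through regression residuals. \citet{li} use the rank of a Hessian
block for a different purpose, namely counting latent variables.

\paragraph{Generic Identifiability.}
The ratio of Hessian entries behind Proposition~\ref{prop:unc} comes from
\citet{hoyer}, and its conditional form from \citet{peters}. The exponential
shapes in Example~\ref{ex:lin} and Proposition~\ref{prop:lin} are, up to a
Gaussian factor, those of the non-identifiable linear models found by
\citet{zh09}. Reading ``generic'' as ``outside a null set of parameters''
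follows the treatment of faithfulness by \citet{spirtes} and \citet{meek}.
Lemma~\ref{lem} borrows a device from neural network approximation:
differentiating in the scale at zero to extract monomials, as in
\citet{leshno}. Our contribution to the proof is to combine this device with
the triangular form \eqref{eq:tri}.

\end{document}
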